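\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{What the Deadline Costs: A Sharp Bump-Slope Threshold for Prescribed-Time Tangent-Cone Navigation Among Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tangent-cone planners blend a motion-to-goal law with its projection along the obstacle boundary, and a time-varying gain makes them converge at a prescribed time from almost every start. This article asks what speed the deadline demands. The answer is governed by the slope of the bump function used for blending. We take a uniformly random start in a convex workspace of radius $L$ in $\mathbb{R}^m$ containing $n$ balls, separated from each other, from the walls and from the goal. The dimension and the range $[R_-,R]$ of the radii are fixed. If the magnitude of the slope at the obstacle boundary is below $(m-1)/R$, the mean delay caused by the obstacles is $O(n+\log L)$ in every arrangement. If it is above $(m-1)/R$, there are arrangements with $L=n^3$ in which all but a fraction $O(1/n)$ of the starts suffer a delay exponential in $n$. These starts require an exponential peak speed under every nondecreasing prescribed-time gain. Below the threshold, a quadratic gain keeps the mean peak speed polynomial. For a fixed arrangement, we also compute the exact exponent of the power-law tail of the peak speed under the standard gain, for every admissible bump in the plane and for bumps of zero slope in every dimension.
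\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eactive} planners let a mobile robot reach a goal among obstacles with little sensing and almost no computation. Their convergence is necessarily imperfect. Among spherical obstacles, topology forces a continuous time-invariant planner to fail from some starts \cite{KR}, so the accepted guarantee is convergence from almost all of them. For a mission with a deadline, one also needs to know how many starts converge slowly.

One family of reactive methods uses separating hyperplanes \cite{AK}, and another removes the undesired equilibria by hybrid switching \cite{BBD}. We study a third, due to Berkane \cite{B}, which projects a nominal velocity onto the tangent cone of the free space. Smaili and Berkane \cite{SB} switched the projection on with a linear ramp and proved almost global asymptotic stability. In the InPTC scheme, Shao \emph{et al.} \cite{Shao} made two changes to the planner of \cite{B}. They adopted a $C^1$ cosine bump for smoothness, and they multiplied the field by a prescribed-time gain \cite{Song,TY}. These convergence theorems are qualitative and do not distinguish one bump from another. Known limitations of prescribed-time control concern measurement noise \cite{AL} and the integral of the gain \cite{AA}, rather than obstacles. We are not aware of a previous bound on the convergence time of these planners in terms of the number of obstacles.

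Slow passage near saddles has been studied in other settings. Passage times along a heteroclinic cycle are multiplied by ratios of eigenvalues \cite{G}. Du \emph{et al.} \cite{Du} used this mechanism to design a function on which randomly initialized gradient descent takes time exponential in the dimension. In the opposite direction, Rantzer \cite{Ra} deduced almost global convergence from the expansion of a weighted volume. We use both ideas. Here, however, the dimension and the feedback law are fixed and only the environment can be chosen, and the weighted volume contracts in some regions.

This paper shows that the two changes made in \cite{Shao} interact: the bump determines the speed that the gain demands. For separated balls with radii in a fixed interval $[R_-,R]$, in fixed dimension $m$, the contributions are threefold.
\begin{enumerate}
\item The worst-case mean delay, over workspaces of radius at most $n^3$, is $\Theta(n)$ when the slope of the bump is below $(m-1)/R$. It is at most polynomial at this value and $e^{\Theta(n)}$ above it. The threshold is the sum of the principal curvatures of the largest allowed obstacle. In the plane we also identify the base of the exponential.
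\item For a fixed arrangement we find the exact decay rate of the tail of the delay, if the slope is zero or $m=2$. With zero slope, the rate is set by a single obstacle, however the others are aligned.
\item We convert these results into bounds on the peak reference speed. Above the threshold, no nondecreasing gain avoids an exponential speed in the worst case. Below it, squaring the usual gain gives a polynomial bound in the mean.
\end{enumerate}

Section \ref{sec:problem} defines the planner and its delay. Section \ref{sec:main} contains the results, Section \ref{sec:example} evaluates them on the arena of \cite{Shao}, and Section \ref{sec:conclusion} concludes. The slow arrangements are built in the Appendix.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, $\mathcal{B}(\cc,r)$ is an open ball, and $|\mathcal{A}|$ is the volume of a set $\mathcal{A}$. We fix $m\ge2$ and put $k:=m-1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $m$, $R_-$, $R$ and the bump. The constant $C_\eta$ may also depend on $\eta$.

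\section{Problem Statement}\label{sec:problem}

\subsection{Kinematics of the reference}

Place the goal at the origin. The reference position obeys
\begin{equation}\label{eq:pt}
\frac{d\x}{dt}=k_0\alpha(t)\hh(\x),\qquad t\in[0,T),
\end{equation}
where $k_0>0$ and $\hh$ is defined below. The \emph{gain} $\alpha$ is positive, continuous and nondecreasing, with $\int_0^T\alpha=\infty$. The choice in \cite{Shao} is $\alpha=T/(T-t)$. In the stretched time $s=k_0\int_0^t\alpha$, the system becomes $\dot\x=\hh(\x)$. A dot always denotes $d/ds$.

In InPTC the reference is generated internally, and the robot follows it inside a tube. Disturbances acting on the robot therefore do not help the reference to leave a saddle.

\subsection{Operating environment}

The obstacles $\mathcal{B}(\cc_i,R_i)$, $1\le i\le n$, include the robot radius and the safety margin. Each is surrounded by an influence layer, whose width we take as the unit of length. Let $D_i:=\|\cc_i\|$.

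\begin{assumption}\label{A1}
The workspace $\mathcal{W}$ is compact and convex, and $\mathbf{0}\in\mathcal{W}\subset\overline{\mathcal{B}}(\mathbf{0},L)$. There are $n\ge1$ obstacles, with $0<R_-\le R_i\le R$ and $D_i\ge R_i+2$. The closed balls $\overline{\mathcal{B}}(\cc_i,R_i+1)$ are pairwise disjoint and lie in the interior of $\mathcal{W}$.
\end{assumption}

Such an environment is called a \emph{world}. Note that $L>3$. The free space is $\mathcal{X}:=\mathcal{W}\setminus\bigcup_i\mathcal{B}(\cc_i,R_i)$. Near obstacle $i$, write
\[
\varrho:=\|\x-\cc_i\|,\quad z:=\varrho-R_i,\quad \nn:=\frac{\x-\cc_i}{\varrho},\quad a:=\x^\top\nn .
\]
The \emph{active region} is $\mathcal{A}_i:=\{0\le z<1,\ a>0\}$, and the field is
\begin{equation}\label{eq:h}
\hh(\x):=\begin{cases}-\x+\phi(z)\,a\,\nn,&\x\in\mathcal{A}_i,\\ -\x,&\x\notin\bigcup_i\mathcal{A}_i.\end{cases}
\end{equation}

\begin{assumption}\label{A2}
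The bump is $\phi=1-g$, where $g\in C^2([0,1])$, $g(0)=0$, $g(1)=1$, and $0<g\le1$ on $(0,1]$.
\end{assumption}

Both assumptions hold throughout. Define
\[
\lambda:=g'(0),\qquad \sigma:=\lambda R,\qquad \sigma_i:=\lambda R_i\Big(1+\frac{R_i}{D_i}\Big).
\]
We call $\lambda$ the \emph{slope}. The ramp of \cite{SB} has $g(z)=z$ and $\lambda=1$. The bump of \cite{Shao} has $g(z)=\sin^2(\pi z/2)$ and $\lambda=0$.

The field is Lipschitz on $\mathcal{X}$, and we extend it to a Lipschitz field on $\mathbb{R}^m$. Its flow maps $\Phi_s$ are bi-Lipschitz and preserve orientation. The set $\mathcal{X}$ is forward invariant by Nagumo's theorem, as in \cite{SB,Shao}. The undesired equilibria are $\sv_i:=(1+R_i/D_i)\cc_i$.

\subsection{Problem formulation}

On $\mathcal{A}_i$, let $\psi\in[0,\pi/2)$ be the angle between $\x$ and $\nn$. There,
\begin{equation}\label{eq:norm}
\tfrac{d}{ds}\log\|\x\|=-1+\phi\cos^2\psi,
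\end{equation}
and outside the active regions this derivative is $-1$.

\begin{definition}
The \emph{delay} $\Delta(\x)\in[0,\infty]$ is the integral of $\phi\cos^2\psi$ over the times $s\ge0$ at which $\Phi_s\x$ is in an active region. The \emph{peak speed} $V(\x)$ is $\sup_{t<T}\|d\x/dt\|$ along the solution of \eqref{eq:pt} starting at $\x$.
\end{definition}

No active region meets the closed unit ball. Thus a start with $\|\x\|\ge1$ reaches the unit sphere exactly at $s=\log\|\x\|+\Delta(\x)$, compared with $s=\log\|\x\|$ in the absence of obstacles. Moreover,
\begin{equation}\label{eq:decay}
\|\Phi_s\x\|\le\|\x\|\min\{1,e^{\Delta(\x)-s}\}.
\end{equation}

\begin{problem}
Let $\Prob$ and $\Ex$ refer to a start drawn uniformly from $\mathcal{X}$. Determine how $\Delta$ and $V$ depend on the number of obstacles, their arrangement and the bump.
\end{problem}

\section{Main Results}\label{sec:main}

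\subsection{Preliminaries}

On an active region, define
\[
p:=-\log\sin\psi\in(0,\infty],\qquad b:=\varrho\sin\psi .
\]
Thus $b$ is the distance from $\cc_i$ to the line through $\mathbf{0}$ and $\x$. An \emph{encounter} is a maximal time interval spent in one $\mathcal{A}_i$. The subscripts ``in'' and ``out'' denote values at its ends. Its \emph{depth} is $P:=p_{\rm in}$, so a deep encounter is nearly head-on.

We measure volume by $d\mu:=\|\x\|^{-m}d\x$, which the obstacle-free flow preserves. By Liouville's formula, valid almost everywhere for Lipschitz fields, the Jacobian of $\Phi_s$ with respect to $\mu$ is $e^{J(\x,s)}$, where
\[
J(\x,0)=0,\qquad \dot J=\operatorname{div}\hh-m\tfrac{d}{ds}\log\|\x\| .
\]
The function $J$ changes only during encounters. Let $\Delta_e$ and $J_e$ be the contributions of one encounter to $\Delta$ and $J$.

\begin{lemma}\label{L1}
A trajectory has at most one encounter with each obstacle, which begins at $s=0$ or at $z=1$. An encounter of infinite depth follows the ray through $\cc_i$ and converges to $\sv_i$. An encounter of finite depth ends in finite time with $p=0$. If $P<\infty$ and $z_{\rm in}>0$, then
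\begin{gather}
\Delta_e\le P,\qquad \Delta_e=(R_i/D_i)P+O(\mathcal{E}),\label{eq:a}\\
\log\frac{z_{\rm in}}{z_{\rm out}}=\sigma_iP+O(\mathcal{E}),\quad
\log\frac{g_{\rm in}}{g_{\rm out}}=\sigma_iP+O(\mathcal{E}),\label{eq:b}\\
J_e=\log\frac{(b^kg)_{\rm out}}{(b^kg)_{\rm in}}+O\Big(\frac1{D_i}\Big)=(k-\sigma_i)P+O(\mathcal{E}).\label{eq:c}
\end{gather}
Here $\mathcal{E}\le\eta P+C_\eta$ for every $\eta>0$, and $\mathcal{E}\le C$ if $\lambda>0$. If in addition $P\ge1$, then $\|\x_{\rm in}\|-\|\x_{\rm out}\|\ge R_-/2$.
\end{lemma}

\begin{proof}
The vector $\x_\perp:=\x-a\nn$ is also the component of $\cc_i$ orthogonal to $\nn$. From \eqref{eq:h}, $\dot\varrho=-ga$ and $\dot\nn=-\x_\perp/\varrho$. Since $\cc_i^\top\nn=a-\varrho$ and $\|\x_\perp\|^2=D_i^2-(\cc_i^\top\nn)^2$,
\begin{equation}\label{eq:perp}
\frac{d}{ds}\cc_i^\top\nn=-\frac{\|\x_\perp\|^2}{\varrho},\qquad
\frac{d}{ds}\|\x_\perp\|^2=2\Big(\frac a\varrho-1\Big)\|\x_\perp\|^2 .
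\end{equation}
If $P=\infty$, then $\x_\perp\equiv\mathbf{0}$, and $\dot z=-g(z)\|\x\|$ gives convergence to $\sv_i$.

Let $P<\infty$ and put $\chi:=\varrho\cos\psi/\|\x\|$, so that $\cos^2\psi=\chi a/\varrho$. The law of cosines and $\varrho<D_i$ give
\begin{equation}\label{eq:cos}
\|\x\|=\varrho\cos\psi+\sqrt{D_i^2-b^2}.
\end{equation}
The square root lies between $D_i\cos\psi$ and $D_i$, whence
\begin{equation}\label{eq:chi}
\frac{\varrho\cos\psi}{\varrho+D_i}\le\chi\le\frac{\varrho}{\varrho+D_i}\le\frac12 .
\end{equation}
As $\sin\psi=\|\x_\perp\|/\|\x\|$, equations \eqref{eq:norm} and \eqref{eq:perp} yield
\begin{equation}\label{eq:pb}
\dot p=-\frac a\varrho(1-\phi\chi)<0,\qquad \frac{\dot b}b=\phi\frac a\varrho(1-\chi)\ge0 .
\end{equation}
Hence the trajectory cannot enter $\mathcal{A}_i$ through $a=0$. Since $z$ is nonincreasing, it can leave only through $a=0$. It does so in finite time, because the bounded quantity $\cc_i^\top\nn$ decreases at rate at least $e^{-2P}/(R+1)$.

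The segment from the exit point to the goal satisfies $\x^\top(\x-\cc_i)\le0$. The trajectory therefore follows it at least until $z=1$. At that moment $\|\x\|^2=D_i^2-\varrho^2+2\varrho a$ is at most $D_i^2-(R_i+1)^2$, while on $\mathcal{A}_i$ it is larger. Since $\|\x\|$ is nonincreasing, there is no return.

Now use $p$ as the independent variable:
\begin{equation}\label{eq:ode}
\frac{dz}{dp}=\frac{\varrho\,g(z)}{1-\phi\chi},\qquad \Delta_e=\int_0^P\frac{\phi\chi}{1-\phi\chi}\,dp\le P .
\end{equation}
By \eqref{eq:chi} and $1-\cos\psi\le e^{-2p}$,
\[
(1-\phi\chi)^{-1}=1+R_i/D_i+O(z+e^{-2p}).
\]
Both $g(z)/z$ and $g'(z)$ equal $\lambda+O(z)$. Integration gives \eqref{eq:a} and \eqref{eq:b} with $\mathcal{E}:=1+\int_0^Pz\,dp$. Since $dz/dp\ge R_-g(z)$, the set of $p$ with $z>\eta$ has length at most $C_\eta$, which gives the first bound on $\mathcal{E}$. If $\lambda>0$, then $g(z)\ge cz$, which gives the second.

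On $\mathcal{A}_i$ we have $\operatorname{div}\hh=-m-g'a+\phi+k\phi a/\varrho$. Combining this with \eqref{eq:norm} and \eqref{eq:pb} produces the identity
\begin{equation}\label{eq:id}
\dot J=\tfrac{d}{ds}\log\big(b^kg(z)\big)+\phi\sin^2\psi .
\end{equation}
The last term lies between $0$ and $-\frac{d}{ds}\log\|\x\|$. Its integral is thus at most $\log\frac{D_i+R_i+1}{D_i-R_i-1}\le C/D_i$. This proves \eqref{eq:c}, because $\log(b_{\rm out}/b_{\rm in})=P+O(1)$.

Finally, \eqref{eq:cos} and the monotonicity of $b$ show that $\|\x\|$ drops by at least $R_-\sqrt{1-e^{-2P}}$.
\end{proof}

The next lemma says that a typical trajectory can have a very deep encounter only after the volume around it has been compressed. Number the encounters of depth at least $1$ chronologically by $j=1,\dots,N$. Let $P_j$ be their depths, and let $\sigma_{(j)}$ and $D_{(j)}$ refer to the obstacles involved. Put $M:=n+\sum_jP_j$, so that $\Delta\le M$ by \eqref{eq:a}.

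\begin{lemma}\label{L2}
Let $\zeta\ge0$ and $\eta>0$, with $\eta=0$ also allowed if $\lambda>0$. With probability at least $1-e^{-\zeta}$, $M$ is finite and
\begin{equation}\label{eq:S}
kP_j\le S_j:=K+\sum_{l<j}(\sigma_{(l)}+\eta-k)P_l,\qquad j\le N,
\end{equation}
where $K:=\zeta+C_\eta(n+\log L)+4\log(1+M)$. On this event,
\begin{equation}\label{eq:rec}
0\le S_{j+1}\le\max\Big\{1,\frac{\sigma_{(j)}+\eta}{k}\Big\}S_j,\qquad j\le N .
\end{equation}
\end{lemma}

\begin{proof}
A start with $M=\infty$ is mapped by some $\Phi_l$, $l\in\mathbb{N}$, into one of $n$ rays. Such starts form a null set, as do those on an obstacle boundary. We discard both.

Let $\omega:=e^{kp}(1+p)^{-2}$ on the active regions and $\omega:=0$ elsewhere. If $\vartheta$ is the angle between $\nn$ and $\cc_i$, then
\begin{equation}\label{eq:sine}
D_i\sin\vartheta=\|\x_\perp\|=\|\x\|e^{-p}.
\end{equation}
Since $\|\x\|\le2D_i$, the part of $\mathcal{A}_i$ with $p\ge l$ has volume at most $Ce^{-kl}$. Summing over integers $l\ge0$ and using $\|\x\|\ge1$ gives $\int\omega\,d\mu\le Cn$. Define
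\[
H(\x):=\int_0^\infty\frac{e^{J(\x,s)}\,\omega(\Phi_s\x)}{(1+s)^2}\,ds .
\]
Each $\Phi_s$ is injective, so a change of variables gives $\int_{\mathcal{X}}H\,d\mu\le Cn$. The free space contains $n$ disjoint layers, so $|\mathcal{X}|\ge cn$ and $\Ex H\le CL^m$. By Markov's inequality, $H\le CL^me^\zeta$ with probability at least $1-e^{-\zeta}$.

Let encounter $j$ begin at time $s_j$. Then $s_j\le\log L+M$ by \eqref{eq:decay}. During an encounter, $|\dot p|+|\dot J|\le CL$. For a time $c/L\le1$ after $s_j$, we therefore have $P_j-\frac12\le p\le P_j$ and $J\ge J(\x,s_j)-1$. Consequently,
\[
H(\x)\ge\frac{c\,e^{kP_j+J(\x,s_j)}}{L(2+\log L)^2(1+M)^4}.
\]
By \eqref{eq:c}, $J(\x,s_j)\ge\sum_{l<j}(k-\sigma_{(l)}-\eta)P_l-C_\eta n$, since each encounter of depth below $1$ contributes $O(1)$. Taking logarithms proves \eqref{eq:S}. Inequality \eqref{eq:rec} follows from $0\le kP_j\le S_j$.
\end{proof}

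\subsection{The threshold}

\begin{theorem}\label{T1}
In every world and for every $\zeta\ge0$, with probability at least $1-e^{-\zeta}$,
\[
\Delta\le\begin{cases}C\,(n+\log L+\zeta),&\sigma<m-1,\\[2pt] Cn^{C}\big(\frac{\sigma}{m-1}\big)^n(\log L+\zeta),&\sigma\ge m-1.\end{cases}
\]
The same bounds, with $\zeta=0$, hold for $\Ex\Delta$.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{L2}. Each of the encounters $j,\dots,N$ lowers $\|\x\|$ by at least $R_-/2$. Hence $2D_{(j)}\ge(N+1-j)R_-/2$, and
\begin{equation}\label{eq:sig}
\sigma_{(j)}\le\sigma\Big(1+\frac{C}{N+1-j}\Big).
\end{equation}

1) Let $\sigma<k$ and $\eta:=(k-\sigma)/3$. By \eqref{eq:sig}, there is a constant $N_0$ such that $\sigma_{(j)}+\eta-k\le-\eta$ for $j\le N':=\max\{N-N_0,0\}$. Therefore
\[
0\le S_{N'+1}\le K-\eta\sum_{j\le N'}P_j .
\]
The first $N'$ depths sum to at most $K/\eta$. By \eqref{eq:S} and \eqref{eq:rec}, each of the at most $N_0$ remaining depths is at most $CK$. Thus $M\le C(\zeta+n+\log L)+C\log(1+M)$, and the last term can be absorbed into the left side.

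2) Let $\sigma\ge k$. Then $\lambda>0$, and we take $\eta=0$. From \eqref{eq:rec} and \eqref{eq:sig},
\[
S_j\le K(\sigma/k)^n\prod_{l=1}^n(1+C/l)\le Cn^C(\sigma/k)^nK .
\]
It follows that $M\le Z\big(\zeta+\log L+\log(1+M)\big)$ with $Z:=Cn^C(\sigma/k)^n$. Since $\log(1+M)\le\log(2Z)+(1+M)/(2Z)$, we get $M\le2Z(\zeta+\log L+\log 2Z)+1$. The claim follows because $\log 2Z\le Cn$.

Integrating over $\zeta$ gives the bounds on the mean.
\end{proof}

\begin{theorem}\label{T2}
In each case below and for every sufficiently large $n$, there is a world with $n$ obstacles of radius $R$ and $L=n^3$ in which, with probability at least $1-C/n$:
\begin{enumerate}
\item $\Delta\ge cn$, for any bump;
\item $\Delta\ge e^{cn}$, if $\sigma>m-1$;
\item $\Delta\ge c\,\sigma^n$, if $m=2$ and $\sigma>1$;
\item $\Delta\ge n^{1+c}$, if $m=2$ and $\sigma=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
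\end{proof}

\begin{remark}
Together, the theorems give the three regimes announced in the Introduction. In the plane with $L\le n^3$, the worst-case mean delay is linear in $n$ if and only if $\sigma<1$. For $\sigma>1$ it lies between $c\sigma^n$ and $Cn^C\sigma^n$. The ramp is above the threshold as soon as the obstacle radius exceeds $m-1$ layer widths. The cosine bump is below it for every $R$.
\end{remark}

\begin{remark}
Equation \eqref{eq:c} explains the threshold. An encounter of depth $P$ magnifies $k$ transverse directions by $e^P$, and it presses the trajectories against the obstacle by the factor $e^{-\sigma_iP}$. If $\sigma_i>k$, a deep encounter compresses volume, which allows a later one to be deeper still. If $\sigma_i<k$, it uses up compression created earlier.
\end{remark}

\subsection{The tail of the delay in a fixed world}

Let $m=2$. Two orbits $\Gamma_i^+$ and $\Gamma_i^-$ leave $\sv_i$ along the obstacle boundary, on the counterclockwise and clockwise sides as seen from the goal. By Lemma \ref{L1}, each converges to the goal or to some $\sv_j$, and in the latter case $\|\sv_j\|<\|\sv_i\|$. We can thus define recursively
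\begin{equation}\label{eq:G}
G_i^\pm:=\frac{R_i}{D_i}+\sigma_i\widehat G_i^\pm,\quad
\widehat G_i^\pm:=\begin{cases}G_j^\pm,&\Gamma_i^\pm\to\sv_j,\\0,&\Gamma_i^\pm\to\mathbf{0}.\end{cases}
\end{equation}

\begin{theorem}\label{T3}
Fix a world, and suppose that $\lambda=0$ or $m=2$. Then $\Prob(\Delta>\tau)=e^{-(\gamma+o(1))\tau}$ as $\tau\to\infty$, where
\[
\gamma=\begin{cases}(m-1)\min_iD_i/R_i,&\lambda=0,\\ 1/\max_{i,\pm}G_i^\pm,&m=2.\end{cases}
\]
\end{theorem}

\begin{proof}
The formulas agree when both apply. Constants in this proof may depend on the world.

1) Let $\lambda=0$ and $G:=\max_iR_i/D_i$, and take $\eta>0$ small. On the event of Lemma \ref{L2}, $S_{N+1}\ge0$ reads $(k-\eta)(M-n)\le K$. Hence $(k-2\eta)M\le\zeta+C_\eta$. By \eqref{eq:a}, $\Delta\le(G+\eta)M+C_\eta$. Letting $\eta\to0$ gives the upper bound on the tail.

Conversely, choose $i$ with $R_i/D_i=G$ and let $P\ge1$. The points of its layer with $\vartheta\le e^{-P}$ lie in $\mathcal{A}_i$ and have volume at least $ce^{-kP}$. They satisfy $\|\x\|\ge D_i$, so $p\ge P$ by \eqref{eq:sine}. Their delay is at least $(G-\eta)P-C_\eta$, which gives the lower bound.

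2) Let $m=2$ and $\lambda>0$, and give $\vartheta$ the counterclockwise sign. We claim that, in a small box $\mathcal{U}_i:=\{|\vartheta|<\delta_i,\ 0\le z<\delta_i\}$,
\begin{equation}\label{eq:loc}
\Delta=G_i^\pm\log\frac1{|\vartheta|}+\widehat G_i^\pm\log\frac1z+O(1)
\end{equation}
whenever $\pm\vartheta>0$ and $z>0$. We argue by induction in increasing order of $\|\sv_i\|$.

By \eqref{eq:sine}, the first encounter has depth $P=\log(1/|\vartheta|)+O(1)$. By Lemma \ref{L1}, it contributes $PR_i/D_i+O(1)$ and ends at a point $\y$ with
\[
Q:=\log(1/z_{\rm out})=\log(1/z)+\sigma_iP+O(1).
\]
The point $\y$ lies on the circle $a=0$, as does the exit point $\y_0$ of $\Gamma:=\Gamma_i^\pm$. Near $\y_0$, this circle is transversal to the field and has $z$ as a regular parameter. The norm is strictly monotone along $\Gamma$, so $\Gamma$ does not accumulate on itself. Hence $\operatorname{dist}(\y,\Gamma)$ is comparable to $e^{-Q}$.

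If $\Gamma\to\mathbf{0}$, all points near $\y_0$ reach the unit ball in bounded time, so $\Delta(\y)=O(1)$. If $\Gamma\to\sv_j$, fix $s^*$ with $\Phi_{s^*}\y_0\in\mathcal{U}_j$. Near that point, $\Gamma$ is the ray $\vartheta=0$ of obstacle $j$, and $z$ is bounded below. The map $\Phi_{s^*}$ is bi-Lipschitz and preserves $\Gamma$ and its two sides. So $\Phi_{s^*}\y$ has $\log(1/|\vartheta|)=Q+O(1)$. Its sign is again $\pm$, since $\Gamma$ points at the goal in both places and $\y$ lies on its $\pm$ side. The induction hypothesis gives $\Delta(\y)=G_j^\pm Q+O(1)$. In both cases \eqref{eq:loc} follows.

Put $G:=\max_{i,\pm}G_i^\pm$. Area on $\mathcal{U}_i$ is comparable to $d\vartheta\,dz$. Under this measure, normalized, $\log(\delta_i/|\vartheta|)$ and $\log(\delta_i/z)$ are independent exponential variables of mean one. With $\mathcal{U}:=\bigcup_i\mathcal{U}_i$, it follows for large $\tau$ that
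\[
ce^{-\tau/G}\le|\mathcal{U}\cap\{\Delta>\tau\}|\le C\tau e^{-\tau/G}.
\]
Every trajectory converges to the goal or to some $\sv_i$. By compactness, finitely many of the relatively open sets $\mathcal{X}\cap\Phi_l^{-1}(\mathcal{U}\cup\mathcal{B}(\mathbf{0},1))$, say those with $l=0,\dots,l_0$, cover $\mathcal{X}$. Also $\Delta(\x)\le l+\Delta(\Phi_l\x)$. For $\tau>l_0$, the set $\{\Delta>\tau\}$ is therefore contained in $\bigcup_{l\le l_0}\Phi_l^{-1}(\mathcal{U}\cap\{\Delta>\tau-l_0\})$. Since each $\Phi_l^{-1}$ is Lipschitz, the upper bound extends to $\mathcal{X}$.
\end{proof}

\subsection{Peak speed under a deadline}

\begin{theorem}\label{T4}
Let $\kappa:=k_0T$, and consider starts with $\|\x\|\ge1$ and $\Delta(\x)<\infty$.
\begin{enumerate}
\item For every gain and every $k_0$, $V\ge\Delta/T$. In the worlds of Theorem \ref{T2}, item 2, we thus have $V\ge e^{cn}/T$ with probability at least $1-C/n$.
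\item Let $\alpha=T/(T-t)$. If $\kappa<1$, then $V=\infty$. If $\kappa\ge1$, then
\[
k_0e^{\Delta/\kappa}\le V\le k_0\|\x\|e^{\Delta/\kappa},
\]
and in the setting of Theorem \ref{T3}, $\Prob(V>v)=v^{-\kappa\gamma+o(1)}$ as $v\to\infty$.
\item Let $\alpha=T^2/(T-t)^2$ and $\kappa\ge1$. Then $V\le2k_0\|\x\|(1+\Delta/\kappa)^2$. If also $\sigma<m-1$, then in every world
\[
\Ex\big[V/\|\x\|\big]\le Ck_0(n+\log L)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha(t)=\beta(s)$. Then $\beta$ is nondecreasing and $\int_0^\infty ds/\beta=\kappa$. The trajectory crosses the unit sphere, where $\|\hh\|=1$, at a time $s\ge\Delta$. Using also $\|\hh(\x)\|\le\|\x\|$ and \eqref{eq:decay}, we get
\begin{equation}\label{eq:V}
k_0\beta(\Delta)\le V\le k_0\|\x\|\sup_{\tau\ge0}e^{-\tau}\beta(\Delta+\tau).
\end{equation}
The upper bound also holds for $\|\x\|<1$, where $\Delta=0$. Item 1 follows from $\Delta/\beta(\Delta)\le\kappa$.

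In item 2, $\beta=e^{s/\kappa}$. Eventually $\|\hh\|$ is a positive multiple of $e^{-s}$, which settles the case $\kappa<1$. The rest follows from \eqref{eq:V} and Theorem \ref{T3}.

In item 3, $\beta=(1+s/\kappa)^2$. Therefore $e^{-\tau}\beta(\Delta+\tau)\le\beta(\Delta)e^{-\tau}(1+\tau)^2\le2\beta(\Delta)$, and Theorem \ref{T1} gives $\Ex\Delta^2\le C(n+\log L)^2$.
\end{proof}

\begin{remark}
For implementation, \cite{Shao} freezes the gain $T/(T-t)$ at $t=T-\varsigma$. The stretched time available before the deadline is then $\kappa(1+\log(T/\varsigma))$. In the setting of Theorem \ref{T3}, the reference is still more than one layer width from the goal at time $T$ with probability $\varsigma^{\kappa\gamma+o(1)}$ as $\varsigma\to0$. Freezing thus turns the tail of the speed into a probability of late arrival with the same exponent.
\end{remark}

\section{Worked Example}\label{sec:example}

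The simulated arena of \cite[Sec.~IV]{Shao} satisfies Assumption \ref{A1} with a layer width of $0.1\,$m, and it uses $\kappa=2$. The smallest ratio $D_i/R_i$ belongs to the eighth obstacle, which has distance $\sqrt{0.58}\,$m from the goal and augmented radius $0.45\,$m. With the cosine bump, $\gamma\approx1.692$. Under the unfrozen gain $T/(T-t)$, the peak speed therefore has tail exponent $\kappa\gamma\approx3.38$. Its third moment is finite and its fourth is infinite. More generally, $\lambda=0$ forces $\gamma>1$, so the mean peak speed is finite in every world when $\kappa\ge1$.

Now use the ramp and keep only the eighth obstacle, for which $R=4.5$ layer widths. In a large enough workspace, add a second obstacle of the same radius much farther out, tangent to the ray from the goal through the first center. One orbit leaving its saddle ends at the saddle of the first obstacle. By \eqref{eq:G}, $1/\gamma>4.5/1.7>\kappa$. With these two obstacles the mean peak speed is infinite, whereas the cosine bump retains the exponent $3.38$ in the same world.

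\section{Conclusion}\label{sec:conclusion}

Among separated balls, the slope of the bump decides whether the worst-case mean delay of a tangent-cone planner is linear or exponential in the number of obstacles. A bump of zero slope combined with a quadratic gain meets the deadline with a polynomial mean peak speed. The slow arrangements are finely tuned, and we do not claim that they survive random perturbation of the centers. Our gains depend on time alone, so state-dependent rescalings such as the normalization in \cite{MSK} are not covered. For $m\ge3$ and positive slope, the exact tail exponent and, above the threshold, the base of the exponential remain open.

\appendix[Proof of Theorem \ref{T2}]

We use the first $n-1$ obstacles to focus a cone of starts onto the last one. Let all radii equal $R$, and set
\[
D_n:=R+2,\qquad D_j:=D_*+3(R+1)(n-j)\quad(j<n),
\]
where $D_*\ge R+2$ is a constant chosen below. Then $D_1\le Cn$, and the shells $\{|\,\|\x\|-D_j|\le R+1\}$ are disjoint. It remains to choose the axes $\ee_j:=\cc_j/D_j$ and the workspace. Between shells the motion is radial, so each shell induces a map $F$ on directions $\uu=\x/\|\x\|$.

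\emph{The map of one shell.} Drop the index and write $\uu=\ee\cos\theta+\ww\sin\theta$, with $\ww\perp\ee$ a unit vector. Suppose that $\theta<\pi/2$ and $b=D\sin\theta\in(0,R+1)$. The encounter starts at $z=1$ with depth $\log((R+1)/b)$, and it stays in the half-plane determined by $\ee$ and $\ww$. It ends with $b_{\rm out}=R+z_{\rm out}=:f_D(b)$. Thus
\[
F(\uu)=\ee\cos\theta'+\ww\sin\theta',\qquad D\sin\theta'=f_D(b).
\]
By \eqref{eq:cos}, the right side of the equation for $z$ in \eqref{eq:ode} is continuous in $(z,p)$ with a continuous $z$-derivative. So $f_D$ is $C^1$ and increasing. Put $\tv:=-\ee\sin\theta+\ww\cos\theta$, and define $\tv'$ likewise from $\theta'$. Then
\begin{equation}\label{eq:DF}
dF=A\,\tv'\tv^\top+B\,(\mathbf{I}-\ee\ee^\top-\ww\ww^\top),
\end{equation}
where $A:=d\theta'/d\theta$ and $B:=f_D(b)/b\ge1$.

In the coordinates $(\log\|\x\|,\uu)$, the measure $\mu$ is a product. The flow across the shell shifts the first coordinate by a function of $\uu$ and applies $F$ to the second. Hence $AB^{k-1}=e^{J_e}$ almost everywhere. By \eqref{eq:c} and continuity,
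\begin{equation}\label{eq:AB}
A=B\,g(z_{\rm out})\,e^{O(1/D)}.
\end{equation}

The map $F$ can contract only along $\tv$. We therefore use $k$ obstacles to contract $k$ orthogonal directions in turn. A \emph{cap} is a geodesic ball in the unit sphere.

\begin{lemma}\label{L3}
Let $0<\delta\le\frac12$ and $I:=[(1-\delta)b_0,(1+\delta)b_0]\subset(0,R+1)$. Suppose that $k$ consecutive shells satisfy $A\le\bar A$ and $B\le\bar B$ on $I$, where $\bar A\le\bar B$. Given a cap of radius $r$ with $\varepsilon:=D_1r\bar B^k/b_0\le\delta$, their axes can be chosen so that they map it into a cap of radius
\[
r\,(\bar A\bar B^{k-1}+C\varepsilon\bar B^k).
\]
\end{lemma}

\begin{proof}
Take an orthonormal tangent frame at the center $\uu_0$. At step $l=1,\dots,k$, let $\mathbf{v}$ be the $l$th vector of the current frame at $\uu_{l-1}$. Choose $\ee:=\uu_{l-1}\cos\theta-\mathbf{v}\sin\theta$, where $\theta:=\arcsin(b_0/D)$. Then $b=b_0$ and $\tv=\mathbf{v}$ at $\uu_{l-1}$. Set $\uu_l:=F(\uu_{l-1})$, and replace $\mathbf{v}$ by $\tv'$ to obtain an orthonormal tangent frame at $\uu_l$.

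On the cap of radius $r\bar B^{l-1}$ about $\uu_{l-1}$, we have $|b-b_0|\le\varepsilon b_0$, so $\|dF\|\le\bar B$. This cap is therefore mapped into the cap of radius $r\bar B^l$ about $\uu_l$. On it, $\theta$ and $\theta'$ differ from their central values by at most $\varepsilon$. Since $\sin\theta\ge b_0/(2D_1)$, the vector $\ww$ differs from its central value by at most $2\varepsilon$.

Freezing the vectors in \eqref{eq:DF} at their central values, while leaving $A$ and $B$ variable, thus changes $dF$ by $O(\varepsilon\bar B)$. The product of the $k$ frozen matrices annihilates $\uu_0$ and is diagonal with respect to the first and last frames. Each diagonal entry has one factor $A$ and $k-1$ factors $B$. The derivative of the composition consequently has norm at most $\bar A\bar B^{k-1}+C\varepsilon\bar B^k$. Integrating along geodesics from $\uu_0$ proves the lemma.
\end{proof}

In items 1 and 2 we apply Lemma \ref{L3} to $\lfloor(n-1)/k\rfloor$ successive blocks. Leftover obstacles are placed opposite the current cap, where they are not met. If the final cap has radius $r'$, we put $\ee_n$ at its center. The last encounter then has depth $P_n\ge\log(1/r')-C$. As $D_n=R+2$, equation \eqref{eq:a} gives
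\begin{equation}\label{eq:last}
\Delta\ge cP_n-C .
\end{equation}

\emph{Item 1.} As $D\to\infty$, $\chi\to0$ uniformly. By \eqref{eq:ode}, $f_D$ converges locally uniformly to the function $f:(0,R+1)\to(R,R+1)$ given by
\[
\int_{f(b)}^{R+1}\frac{d\varrho}{\varrho\,g(\varrho-R)}=\log\frac{R+1}{b}.
\]
By \eqref{eq:AB}, $A$ and $B$ also converge locally uniformly, and
\[
AB^{k-1}\to(f/b)^kg(f-R)=\frac{d(f^k)}{d(b^k)} .
\]
The average of this derivative over $b^k\in(0,(R+1)^k)$ is at most $1-R^k/(R+1)^k$. It is therefore less than $1$ at some $b_0$. Choose $\delta$ small and $D_*$ large, so that Lemma \ref{L3} applies to all blocks with fixed bounds satisfying $\bar A\bar B^{k-1}<1$. Start with $r=c/D_1$ for a small $c$. Each block shrinks the radius by a fixed factor, so $r'\le e^{-cn}$. Now apply \eqref{eq:last}.

\emph{Item 2.} Write the current radius as $r=e^{-Y}/D_1$, with $Y$ large. Set
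\[
P:=\frac{Y}{k+1+\sigma},\qquad b_0:=(R+1)e^{-P},\qquad \delta:=\frac12 .
\]
By \eqref{eq:b}, \eqref{eq:AB} and $\sigma_j\ge\sigma$, we may take $\bar B=2e^P$ and $\bar A=Ce^{(1-\sigma)P}$. Then $\varepsilon\le Ce^{-\sigma P}$, and Lemma \ref{L3} multiplies the radius by at most $Ce^{(k-\sigma)P}$. The new value of $Y$ is at least
\[
Y+\frac{\sigma-k}{k+1+\sigma}Y-C\ge(1+c)Y,
\]
provided that $Y$ is at least a constant $Y_0$. Starting from $Y=Y_0$ gives $\log(1/r')\ge e^{cn}$, and \eqref{eq:last} applies.

\emph{Item 3.} Let $m=2$. Obtain $\ee_{j+1}$ by rotating $\ee_j$ counterclockwise through $\arcsin(R/D_j)$. A direction on the counterclockwise side of $\ee_j$, with depth $P_j$, emerges on the same side of $\ee_{j+1}$ at the angle
\[
\arcsin\frac{R+z_{\rm out}}{D_j}-\arcsin\frac R{D_j}\le\frac{Cz_{\rm out}}{D_j}.
\]
By \eqref{eq:b} and $D_{j+1}\le D_j$, there is a constant $C_0$ such that
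\begin{equation}\label{eq:chain}
P_{j+1}\ge\sigma_jP_j-C_0
\end{equation}
whenever the right side is positive. The directions on this side with $P_1\ge1+C_0/(\sigma-1)$ form an arc of length at least $c/D_1$. For them $P_n\ge\sigma^{n-1}$, and \eqref{eq:last} applies.

\emph{Item 4.} Here $\sigma_j=1+R/D_j$. Let $n'\le n/2$. Use the first $n-n'$ obstacles as in item 1, and put the next axis at the clockwise end of an open arc of length $e^{-cn}$ containing the focused directions. The depth there is at least $c_1n$, with $c_1>0$ independent of $n'$. Place the remaining axes as in item 3, and take $n':=\lfloor\min\{1,c_1/C_0\}n/2\rfloor$. Iterating \eqref{eq:chain} gives
\[
P_n\ge(c_1n-C_0n')\prod_{l=1}^{n'-1}\Big(1+\frac{R}{D_*+3(R+1)l}\Big)\ge n^{1+c}
\]
for large $n$, and \eqref{eq:last} applies.

\emph{The workspace.} In each case, the bound holds for every start outside $\mathcal{B}_0:=\overline{\mathcal{B}}(\mathbf{0},D_1+R+2)$ whose direction lies in a cap of radius $c/n$. Let $\mathcal{K}$ be the closed cone over this cap, truncated at radius $n^3$, and let $\mathcal{W}$ be the convex hull of $\mathcal{K}\cup\mathcal{B}_0$. For large $n$, Assumption \ref{A1} holds with $L=n^3$.

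The convex set $\mathcal{K}$ contains a ball of radius $cn^2$, and $\mathcal{W}$ lies within distance $Cn$ of $\mathcal{K}$. So $\mathcal{W}$ is contained in the dilate of $\mathcal{K}$ by $1+C/n$ about the center of that ball. Hence $|\mathcal{W}|\le(1+C/n)^m|\mathcal{K}|$. Also $|\mathcal{K}\cap\mathcal{B}_0|\le Cn^{-2m}|\mathcal{K}|$. The starts in $\mathcal{K}\setminus\mathcal{B}_0$ therefore have probability at least $1-C/n$. \hfill$\square$

\end{document}
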